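# Satisfying MXS and EFL with EFX for Almost All Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envy-freeness up to any good (EFX) is a requirement on every ordered pair of agents, and for monotone valuations over indivisible goods it cannot always be met. Ashuri and Gkatzelis showed, for a large class of valuations, that two of its relaxations, MXS and EFL, can be met together. Such an allocation may still violate EFX for half of all ordered pairs. We ask how many of these violations are needed.

We prove that every instance with $n$ agents and monotone valuations has a complete MXS and EFL allocation in which only $O(n^{3/2})$ ordered pairs violate exact EFX, and each agent EFX-envies only $O(\sqrt n\log n)$ others. To our knowledge, no $o(n^2)$ bound was known even for EF1 allocations and additive valuations. The result follows from a procedure that completes any partial EFX allocation without lowering anyone's value. The procedure can also leave fewer than $p$ goods unallocated, for any $p\ge2$, with each bundle EFX-envied by $O(n/p)$ agents. This trade-off is optimal up to constants among procedures that lower nobody's value. Our results concern existence, and we do not claim a polynomial running time.

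## 1 Introduction

There are two common ways for an agent to judge an allocation of indivisible goods. She can compare her bundle with the bundles of the others, or with a share that depends only on her valuation and the number of agents. Envy-freeness and proportionality are the ideal forms of these tests. A single contested good makes both impossible, so one studies relaxations.

Among the comparison-based relaxations, *envy-freeness up to one good* (EF1) asks that envy disappear when some good is removed from the envied bundle. It can always be achieved [LMMS04]. *Envy-freeness up to one less-preferred good* (EFL) also asks that the removed good not be envied on its own, unless it is the only good in the bundle [BBKN18]. *Envy-freeness up to any good* (EFX) asks that every removal eliminate the envy [CKM+19]. EFX allocations need not exist for monotone valuations [AMM+26], and their existence for additive valuations is open.

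On the share side, the *minimum EFX share* (MXS) is the least value an agent can have in an allocation that is EFX from her point of view [CGR+23]. Ashuri and Gkatzelis [AG24] proved that MXS and EFL are compatible for restricted MMS-feasible valuations. This was later extended to all monotone valuations and to the larger *residual maximin share* (RMMS) [Fei25, AFM+26].

These guarantees limit how severe a violation of EFX can be, but they allow very many violations. An MXS and EFL allocation can have $\binom n2$ of them (Example 2.2). The proof in [AG24] passes through a much better situation. In its second phase, Invariant A gives one agent a bundle that is EFL-feasible for her and from which she EFX-envies *only one* other bundle. This property is used to prove termination and is not claimed for the output. It suggests the following question.

> Is there always an MXS and EFL allocation in which every agent EFX-envies only a few others?

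Results on EFX with unallocated goods do not settle this. A partial EFX allocation with at most $n-2$ unallocated goods always exists [CKMS21, Mah24]. Giving all these goods to one agent need not preserve EF1. Handing them out one at a time to unenvied agents may spoil $n-2$ bundles, each in the eyes of many agents.

**Our Results.** We show that for monotone valuations there is always a complete allocation that is EFL and RMMS, hence MXS, and in which

- each agent EFX-envies $O(\sqrt n\log n)$ others, and
- $O(n^{3/2})$ ordered pairs violate EFX in total.

Thus every agent satisfies exact EFX toward all but a vanishing fraction of the others. We know of no earlier subquadratic bound for complete EF1 allocations, even for additive valuations and with no share guarantee.

The main theorem (Theorem 3.1) is more general. Every partial EFX allocation can be turned into a complete EFL allocation with these bounds, without lowering anyone's value. Behind it is a trade-off (Theorem 3.3): for every $p\ge2$, we can leave fewer than $p$ goods unallocated while each bundle is EFX-envied by fewer than $en/p$ agents. If no value may be lowered, then for $p<n$ some bundle may have to be EFX-envied by $n/p-1$ agents (Theorem 7.1).

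The idea is to relax the usual rule that a new bundle must go to its *most* envious agent. We let it go to any of roughly the $\sqrt n$ most envious agents. Only agents ranked ahead of the recipient can then EFX-envy it. With this much choice, $O(\sqrt n)$ unallocated goods suffice to find an improving exchange. Exponential weights on the agents prevent the violations from accumulating on anyone.

We do not know whether the exponent $3/2$ is optimal. In particular, we leave open whether one violation per agent always suffices.

### Other Related Work

Akrami and Rathi [AR25] combined $2/3$ of the maximin share (MMS) with partial EFX for additive valuations. The RMMS results of [Fei25, AFM+26] build on their argument and supply our starting allocation. Akrami, Ashuri and Mehlhorn [AAM26] give polynomial and pseudopolynomial algorithms that combine shares with EFL for additive valuations. Payan, Sengupta and Viswanathan [PSV23] require EFX along the edges of a prescribed graph. In our setting the exempt pairs are chosen with the allocation, and they must still satisfy EFL.

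Our procedure adapts the update rules of Chaudhury, Kavitha, Mehlhorn and Sgouritsa [CKMS21]. We measure an agent's envy by the size of her smallest envied subset, as in [CGM24]. Rainbow cycles were introduced in [CGM+24] to obtain $(1-\varepsilon)$-EFX with few unallocated goods for additive valuations. Sivashankar [Siv26] reduced that number of goods to $O(\sqrt{n/\varepsilon})$. These approximate guarantees do not bound the number of exact violations.

Our Lemma 4.2 is a weighted form of Sivashankar's path-counting argument, applied to a random transversal as in [AAC+25]. Exponential weights are a standard tool in online load balancing [AAF+97].

## 2 Preliminaries

An instance consists of a set $N$ of $n\ge2$ agents, a finite set $M$ of goods, and valuations $v_i:2^M\to\mathbb R_{\ge0}$. Throughout, valuations are *monotone*: $v_i(\emptyset)=0$, and $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. We write $S\cup g$ and $S\setminus g$ for $S\cup\{g\}$ and $S\setminus\{g\}$. For a probability distribution $w$, we write $w(A)=\sum_{i\in A}w(i)$.

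**Allocations.** A *partial allocation* $\mathbf X=(X_i)_{i\in N}$ consists of pairwise disjoint bundles. Its *pool* is $P(\mathbf X)=M\setminus\bigcup_iX_i$, and it is *complete* if the pool is empty. We say that $\mathbf Y$ *dominates* $\mathbf X$ if $v_i(Y_i)\ge v_i(X_i)$ for all $i$. This does not require $X_i\subseteq Y_i$.

**Three kinds of envy.** Fix $\mathbf X$, an agent $i$, and any set $S\subseteq M$.

- Agent $i$ *envies* $S$ if $v_i(S)>v_i(X_i)$.
- She *EFX-envies* $S$ if she envies $S\setminus g$ for some $g\in S$. Equivalently, she envies a proper subset of $S$.
- She *EFL-envies* $S$ if $|S|\ge2$ and, for every $g\in S$, she envies $S\setminus g$ or $\{g\}$.

EFL-envy implies EFX-envy, which implies envy. A partial allocation is EFX (respectively EFL) if nobody EFX-envies (respectively EFL-envies) any of its bundles.

**Objectors and loads.** Let $E_{\mathbf X}(S)$ be the set of agents who envy $S$. Let $O_{\mathbf X}(S)\subseteq E_{\mathbf X}(S)$ be the set of agents who EFX-envy $S$; we call them its *objectors*. A *violation* is an ordered pair $(i,j)$ with $i\in O_{\mathbf X}(X_j)$. The *load* of agent $i$ is
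$$d_i(\mathbf X)=|\{j\in N: i\in O_{\mathbf X}(X_j)\}|.$$
The next fact is immediate from the definitions.

**Observation 2.1.** *Suppose $\mathbf Y$ dominates $\mathbf X$. If an agent envies, EFX-envies, or EFL-envies a set $S$ in $\mathbf Y$, then she has the same kind of envy for $S$ in $\mathbf X$.*

**Envy graph.** The graph $G(\mathbf X)$ has vertex set $N$ and an edge $i\to j$ when $i$ envies $X_j$. A *source* is an agent whose bundle nobody envies. To *rotate* a cycle is to give each agent on it the bundle of her successor. This keeps the collection of bundles unchanged and strictly improves every agent on the cycle.

**Shares.** A bundle $S$ is *EEFX-feasible* for $i$ if $M\setminus S$ can be partitioned into $n-1$ bundles $T$, each satisfying $v_i(S)\ge v_i(T\setminus g)$ for all $g\in T$. The share $\mathrm{MXS}_i$ is the least value of such a bundle.

The share $\mathrm{RMMS}_i$ is the largest $t$ with the following property. For every $0\le k<n$, after any $k$ disjoint bundles of value less than $t$ are removed, the remaining goods can be partitioned into $n-k$ bundles of value at least $t$. An allocation is MXS or RMMS if each agent receives at least the corresponding share.

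**Example 2.2.** Let $N=\{1,\dots,n\}$ and $X_j=\{a_j,b_j,c_j\}$. Agent $i$ is additive. She values $a_i$ at $3$, each of $a_j,b_j$ at $2$ for $j>i$, and all other goods at $0$. This allocation is EFL. It is also MXS, since moving every $c_j$ into $X_i$ leaves $i$'s value unchanged and removes all her EFX-envy. Nevertheless, every pair $(i,j)$ with $i<j$ is a violation.

We use the following known result to obtain a starting allocation.

**Proposition 2.3** ([Fei25]; [AFM+26, Proposition 1.1 and Observation 3.1]). *Every instance with monotone valuations has a partial allocation that is both EFX and RMMS. Moreover, $\mathrm{RMMS}_i\ge\mathrm{MXS}_i$ for every agent $i$.*

## 3 Algorithm Constructing Allocations with Few Violations

**Theorem 3.1.** *For monotone valuations, every partial EFX allocation is dominated by a complete EFL allocation in which:*

*(a) every agent EFX-envies fewer than $\lceil4\sqrt n\rceil\log_2(4n)$ bundles;*

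*(b) with fewer than $4\sqrt n$ exceptions, every bundle has fewer than $\frac32\sqrt n$ objectors.*

*In particular, this allocation has fewer than $\frac{11}{2}n^{3/2}$ violations.*

Domination preserves share guarantees, so Proposition 2.3 gives the following.

**Corollary 3.2.** *Every instance with monotone valuations has a complete allocation that is EFL, RMMS and MXS, and satisfies (a) and (b).*

The first half of our algorithm also gives a trade-off between objectors and unallocated goods.

**Theorem 3.3.** *For monotone valuations and every integer $p\ge2$, every partial EFX allocation is dominated by a partial EFL allocation in which the pool has fewer than $p$ goods, nobody envies the pool, and every bundle has fewer than $en/p$ objectors.*

The algorithm takes a partial EFX allocation, an integer $p\ge2$, and a *weight rule*. A weight rule assigns to each partial allocation $\mathbf X$ a probability distribution $w_{\mathbf X}$ on the agents. Throughout, we set
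$$\delta=e/p.$$

**Phase 1** shrinks the pool to fewer than $p$ goods. It creates a bundle only if the objectors of that bundle have total weight less than $\delta$. The main task is to show that such a step is always available.

**Phase 2** gives the remaining goods, one at a time, to sources. We have no control over the objectors of the bundles changed here, but there are fewer than $p$ such bundles.

```
Algorithm COMPLETE
Input: partial EFX allocation X, integer p ≥ 2, weight rule

Phase 1. Repeat, with w = w_X and P = P(X):
  if G(X) has a cycle:                                        (Step A)
      rotate it
  else if some agent envies P:                                (Step B)
      let Z ⊆ P be inclusion-minimal among sets envied by someone
      give Z to an agent who envies it; her old bundle joins the pool
  else if |P| < p:
      go to Phase 2
  else if w(E_X(X_s ∪ g)) < δ for a source s and some g ∈ P:  (Step C)
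      replace X_s by X_s ∪ g
  else:                                                       (Step D)
      perform the exchange of Lemma 5.1

Phase 2. While the pool is nonempty:
  rotate cycles until G(X) is acyclic
  add one good from the pool to the bundle of a source

Return X
```

Section 4 gives the two lemmas behind Step D. Sections 5 and 6 analyze the two phases.

## 4 Two Useful Lemmas

The first lemma says that if many agents envy a set, then many agents can take a part of it that has few objectors. Different agents may need different parts.

**Lemma 4.1.** *Let $\mathbf X$ be a partial allocation, $w$ a probability distribution on $N$, and $T$ a set of goods with $w(E_{\mathbf X}(T))\ge\delta$. There is a set $K\subseteq N$ with $w(K)\ge\delta$ such that every $a\in K$ envies some $Z_a\subseteq T$ with $w(O_{\mathbf X}(Z_a))<\delta$.*

*Proof.* For each $a\in E_{\mathbf X}(T)$, let $Z_a$ be a subset of $T$ of minimum cardinality that $a$ envies. List these agents in nondecreasing order of $|Z_a|$. Let $K$ be the shortest prefix of the list whose weight is at least $\delta$.

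Fix $a\in K$, and let $b$ be an objector of $Z_a$. Then $b$ envies a proper subset of $Z_a$. By monotonicity $b\in E_{\mathbf X}(T)$, and $|Z_b|<|Z_a|$. Hence $b$ precedes $a$ in the list. By the choice of $K$, the agents preceding $a$ have total weight less than $\delta$. ∎

The second lemma finds a cycle that uses each good at most once. Its proof follows Sivashankar [Siv26], with measures in place of class sizes.

**Lemma 4.2.** *Let $\mu$ be a probability distribution on a finite set $S$, and let $Q$ be a set of size $p\ge2$. Suppose that for all $s\in S$ and $g\in Q$ we are given a set $\Gamma(s,g)\subseteq S$ with $\mu(\Gamma(s,g))\ge e/p$. Then for some $1\le r\le p$ there are distinct $s_1,\dots,s_r\in S$ and distinct $g_1,\dots,g_r\in Q$ such that*
$$s_{t+1}\in\Gamma(s_t,g_t)\quad\text{for }t=1,\dots,r,\qquad\text{where }s_{r+1}=s_1.\tag{1}$$

*Proof.* For each $g\in Q$, draw $x_g\in S$ independently from $\mu$. Form a directed graph $H$ on $Q$ that has an edge $g\to h$, for $g\ne h$, when $x_h\in\Gamma(x_g,g)$.

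Fix an ordering of $Q$ and reveal the variables in that order. Whatever has been revealed so far, the next consecutive pair is an edge with probability at least $e/p$. So the ordering is a directed Hamiltonian path with probability at least $(e/p)^{p-1}$. Since $p!\ge e(p/e)^p$, the expected number of directed Hamiltonian paths is at least
$$p!\,(e/p)^{p-1}\ge p>1.$$

Some outcome therefore has two different Hamiltonian paths. Two vertices occur in opposite orders on these paths, so each is reachable from the other, and $H$ has a directed cycle $g_1\to\dots\to g_r\to g_1$. Setting $s_t=x_{g_t}$ gives (1) with distinct $g_1,\dots,g_r$.

Among all sequences satisfying (1) with distinct $g_t$, choose one with the smallest $r\ge1$. If $s_t=s_u$ for some $t<u$, then $s_t,\dots,s_{u-1}$ and $g_t,\dots,g_{u-1}$ form a shorter one. Hence the $s_t$ are distinct too. ∎

## 5 Analysis of Phase 1

### 5.1 The invariant and termination

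We first define the exchange used in Step D.

**Lemma 5.1.** *Suppose that $G(\mathbf X)$ is acyclic, $|P(\mathbf X)|\ge p$, and $w(E_{\mathbf X}(X_s\cup g))\ge\delta$ for every source $s$ and every $g\in P(\mathbf X)$. Then there is a partial allocation $\mathbf X'$ that dominates $\mathbf X$ and strictly improves some agent. All but at most $p$ of its bundles are bundles of $\mathbf X$. Each remaining bundle $Z$ satisfies*
$$w(O_{\mathbf X}(Z))<\delta\qquad\text{and}\qquad Z\subseteq X_s\cup g$$
*for some source $s$ and some $g\in P(\mathbf X)$.*

*Proof.* For each agent who is not a source, choose a *parent* who envies her bundle. Since $G(\mathbf X)$ is acyclic, this gives a spanning forest whose roots are the sources. Let $\sigma(a)$ be the root of the tree containing $a$. Let $S$ be the set of sources, and define a probability distribution on $S$ by $\mu(s)=w(\sigma^{-1}(s))$.

Choose $Q\subseteq P(\mathbf X)$ of size $p$. For $s\in S$ and $g\in Q$, let $K(s,g)$ be the set given by Lemma 4.1 for $T=X_s\cup g$, and put $\Gamma(s,g)=\sigma(K(s,g))$. Then
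$$\mu(\Gamma(s,g))\ge w(K(s,g))\ge\delta.$$
Lemma 4.2 gives distinct sources $s_1,\dots,s_r$ and distinct goods $g_1,\dots,g_r\in Q$ satisfying (1).

For each $t$, choose $a_t\in K(s_t,g_t)$ with $\sigma(a_t)=s_{t+1}$. Choose also a set $Z_t\subseteq X_{s_t}\cup g_t$ that $a_t$ envies and that satisfies $w(O_{\mathbf X}(Z_t))<\delta$. Consider the forest path
$$s_{t+1}=u_0\to u_1\to\dots\to u_\ell=a_t,$$
which may have length zero. Give $X_{u_{h+1}}$ to $u_h$ for $0\le h<\ell$, and give $Z_t$ to $a_t$. Do this for all $t$ simultaneously. The $r$ paths lie in different trees, so they share no agent. Agents outside these paths keep their bundles.

In the collection of bundles, the only change is that $X_{s_1},\dots,X_{s_r}$ are replaced by $Z_1,\dots,Z_r$. Their unused goods go to the pool. Since the $s_t$ are distinct and the $g_t$ are distinct, the resulting bundles are pairwise disjoint. Every agent on a path receives a bundle she envied, so she strictly improves. ∎

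Let $\mathbf X^0$ be the input, and let $\mathbf X^t$ be the allocation after $t$ steps of Phase 1. Write $w_t=w_{\mathbf X^t}$ and $O_t=O_{\mathbf X^t}$. A bundle of $\mathbf X^t$ is *new at step $t$* if it is not a bundle of $\mathbf X^{t-1}$.

**Lemma 5.2.** *For every weight rule, Phase 1 terminates. At each step $t\ge1$:*

1. *$\mathbf X^t$ dominates $\mathbf X^{t-1}$;*
2. *at most $p$ bundles are new, and each new bundle $Z$ satisfies $w_{t-1}(O_{t-1}(Z))<\delta$;*
3. *$\mathbf X^t$ is EFL.*

*Proof.* When Step D is reached, the failure of the earlier tests gives the hypotheses of Lemma 5.1. So every step is well defined. Statement 1 holds by construction, using monotonicity in Step C.

For statement 2, Step A creates no bundle. Step B creates one, and by minimality it has no objectors. Step C creates one, and its objectors are among its enviers, whose weight is less than $\delta$. Step D is covered by Lemma 5.1.

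For statement 3, the input is EFX and hence EFL. By Observation 2.1 and induction, it suffices to show that nobody EFL-envies a new bundle $Z$ in $\mathbf X^{t-1}$. In Step B this holds because $Z$ has no objectors. In Steps C and D we have $Z\subseteq X_s\cup g$ for a source $s$ and a pool good $g$. Nobody envies $X_s$. Nobody envies $\{g\}$ either, since Step B did not apply. We may assume $|Z|\ge2$.

- If $g\in Z$, then both $Z\setminus g\subseteq X_s$ and $\{g\}$ are unenvied.
- If $g\notin Z$, then $Z\subseteq X_s$ is itself unenvied.

In both cases nobody EFL-envies $Z$.

Finally, Steps A, B and D strictly increase $\sum_iv_i(X_i)$. Step C does not decrease this sum, and it increases the number of allocated goods. Hence no partial allocation occurs twice. There are finitely many, so Phase 1 terminates. ∎

Let $\mathbf X^T$ be the allocation at the end of Phase 1. By the stopping rule, its pool is unenvied and has fewer than $p$ goods.

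For a bundle $B$ of $\mathbf X^t$, define its *birth* as the least $b$ such that $B$ is a bundle of each of $\mathbf X^b,\dots,\mathbf X^t$. Its owner may change during that time.

**Lemma 5.3.** *Let $B$ be a bundle of $\mathbf X^t$ with birth $b$. If $b=0$, then $O_t(B)=\emptyset$. If $b\ge1$, then $w_{b-1}(O_t(B))<\delta$.*

*Proof.* If $b=0$, then $O_t(B)\subseteq O_0(B)=\emptyset$ by Observation 2.1. Otherwise $B$ is new at step $b$, and $O_t(B)\subseteq O_{b-1}(B)$. Now apply Lemma 5.2. ∎

*Proof of Theorem 3.3.* Run Phase 1 with uniform weights. By Lemma 5.2, $\mathbf X^T$ is EFL and dominates the input. By Lemma 5.3, each of its bundles has fewer than $n\delta=en/p$ objectors. The claims about the pool follow from the stopping rule. ∎

### 5.2 Balancing the loads

With uniform weights, the same few agents could object to almost every bundle. To prevent this, set
$$p=\lceil4\sqrt n\rceil,\qquad\beta=1+\frac1p,\qquad\Phi(\mathbf X)=\sum_{i\in N}\beta^{d_i(\mathbf X)},\qquad w_{\mathbf X}(i)=\frac{\beta^{d_i(\mathbf X)}}{\Phi(\mathbf X)}.\tag{2}$$
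Note that $2\le\beta^p\le e$.

The number of steps is not bounded in terms of $n$, so we cannot sum the growth of $\Phi$ over all steps. Instead, we charge $\Phi$ to the $n$ bundles that are currently present.

**Lemma 5.4.** *With the parameters in (2), $\Phi(\mathbf X^t)\le2n$ for all $0\le t\le T$.*

*Proof.* We have $\Phi(\mathbf X^0)=n$. Fix $t\ge1$ and assume the bound at all earlier times. Let $\mathcal B$ be the set of bundles of $\mathbf X^t$ that have an objector. Write $b(B)$ for the birth of $B\in\mathcal B$; by Lemma 5.3 it is at least $1$. We estimate
$$W=\sum_{B\in\mathcal B}\ \sum_{i\in O_t(B)}\beta^{\,d_i(\mathbf X^{b(B)-1})}$$
in two ways.

By Lemma 5.3 and the induction hypothesis, the inner sum for $B$ is less than $\delta\,\Phi(\mathbf X^{b(B)-1})\le2n\delta$. Since $|\mathcal B|\le n$,
$$W\le\frac{2en^2}{p}.\tag{3}$$

Now fix an agent $i$ and let $d=d_i(\mathbf X^t)$. List the bundles she objects to in $\mathbf X^t$ as $B_1,\dots,B_d$, in nondecreasing order of birth. Fix $r\le d$ and put $b=b(B_r)$. At most $p$ bundles are new at step $b$, so at least $r-p$ of $B_1,\dots,B_r$ were born earlier. Each of these is a bundle of $\mathbf X^{b-1}$. By Observation 2.1, agent $i$ already objected to it there. Therefore
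$$d_i(\mathbf X^{b(B_r)-1})\ge r-p.$$
It follows that $i$ contributes to $W$ at least
$$\sum_{r=1}^d\beta^{r-p}=\beta^{1-p}\,\frac{\beta^d-1}{\beta-1}\ge\frac pe\,(\beta^d-1).$$
Summing over the agents gives $W\ge\frac pe\,(\Phi(\mathbf X^t)-n)$. Together with (3) and $p^2\ge16n$, this yields
$$\Phi(\mathbf X^t)\le n+\frac{2e^2n^2}{p^2}\le n+\frac{e^2}{8}\,n<2n.\qquad∎$$

**Corollary 5.5.** *With the parameters in (2), every agent has load at most $p\log_2(2n)$ in $\mathbf X^T$, and every bundle of $\mathbf X^T$ has fewer than $\frac32\sqrt n$ objectors.*

*Proof.* If an agent has load $d$, then $2^{d/p}\le\beta^d\le2n$, which gives the first claim. By Lemma 5.4, every agent has weight at least $1/(2n)$ at all times. By Lemma 5.3, the number of objectors of any bundle is therefore less than
$$2n\delta=\frac{2en}{p}\le\frac e2\sqrt n<\frac32\sqrt n.\qquad∎$$

## 6 Analysis of Phase 2

**Lemma 6.1.** *For every $p\ge2$ and every weight rule, Phase 2 returns a complete EFL allocation $\mathbf Y$ that dominates $\mathbf X^T$. All but at most $p-1$ bundles of $\mathbf Y$ are bundles of $\mathbf X^T$.*

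*Proof.* Rotations strictly increase the sum of values, so after finitely many rotations the envy graph is acyclic and has a source. Each iteration then allocates one good. Hence there are at most $p-1$ iterations, and each changes the contents of just one bundle.

No value decreases and no good enters the pool, so the pool remains unenvied. When $g$ is added to the bundle $X_s$ of a source, both $X_s$ and $\{g\}$ are unenvied. Thus nobody EFL-envies $X_s\cup g$. By Observation 2.1, no EFL-envy arises toward the other bundles. ∎

*Proof of Theorem 3.1.* Run the algorithm with the parameters in (2). By Lemmas 5.2 and 6.1, its output $\mathbf Y$ is complete, is EFL, and dominates the input.

Call a bundle of $\mathbf Y$ *exceptional* if it received a good in Phase 2. There are at most $p-1<4\sqrt n$ such bundles. Every other bundle is a bundle of $\mathbf X^T$, and it has gained no objectors by Observation 2.1. Corollary 5.5 now gives (b). It also gives (a), since
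$$d_i(\mathbf Y)\le d_i(\mathbf X^T)+p-1<p\log_2(4n).$$
By (b), the number of violations is less than $4\sqrt n\cdot n+n\cdot\frac32\sqrt n=\frac{11}2n^{3/2}$. ∎

## 7 A Lower Bound When No Value May Decrease

We now show that the order $n/p$ in Theorem 3.3 cannot be improved, even if EFL is not required.

**Theorem 7.1.** *For all integers $1\le p<n$, there is an instance with $n$ monotone valuations and a partial envy-free allocation $\mathbf X$ with the following property. Every partial allocation that dominates $\mathbf X$ and leaves fewer than $p$ goods unallocated has at least $n-p$ violations, and has a bundle with at least $n/p-1$ objectors.*

*Proof.* Identify the agents with $\mathbb Z_n$. For each agent $s$, let
$$X_s=\{c_s,h_{s,1},\dots,h_{s,n-1}\},$$
and call $c_s$ an *anchor*. The pool is a set $Q$ of $p$ further goods. For $s\in\mathbb Z_n$, $1\le j\le n-1$ and $g\in Q$, put
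$$R(s,j,g)=\{c_s,g\}\cup\{h_{s,\ell}:1\le\ell<j\}.$$
Define
$$v_a(S)=\begin{cases}2&\text{if }S\supseteq R(a-j,j,g)\text{ for some }1\le j\le n-1\text{ and }g\in Q,\\1&\text{otherwise, if }S\supseteq X_a,\\0&\text{otherwise.}\end{cases}$$
These valuations are monotone. The allocation $\mathbf X$ is envy-free and gives every agent value $1$.

Let $\mathbf Y$ dominate $\mathbf X$ and leave fewer than $p$ goods unallocated. Then $\mathbf Y$ allocates some good of $Q$. Every bundle of positive value contains an anchor, so each $Y_a$ contains exactly one anchor $c_{\pi(a)}$, where $\pi$ is a permutation. Call $a$ a *mover* if $\pi(a)\ne a$. The definition of $v_a$ gives two facts.

- If $a$ is not a mover, then $v_a(Y_a)=1$ and $Y_a\supseteq X_a$.
- If $a$ is a mover, then $Y_a\supseteq R(\pi(a),j,g)$ for $j=(a-\pi(a))\bmod n$ and some $g\in Q$.

In particular, there are at most $p$ movers.

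**Case 1: there are no movers.** Some bundle $Y_s$ contains $X_s\cup g$ with $g\in Q$. For every $1\le j\le n-1$, agent $s+j$ envies $R(s,j,g)$. This is a proper subset of $Y_s$, because it omits $h_{s,n-1}$. So $Y_s$ has $n-1$ objectors, and both claims hold.

**Case 2: there is a mover.** Fix any agent $b$ who is not a mover. For each mover $x$, let $\rho(x)=(x-b)\bmod n$, which lies in $\{1,\dots,n-1\}$. Let $a$ be the mover with the smallest $\rho(a)$, and let $s=\pi(a)$. Then $s$ is a different mover, so $\rho(s)>\rho(a)$. Consequently,
$$j':=(b-s)\bmod n=n-\rho(s)\quad\text{is smaller than}\quad j:=(a-s)\bmod n=n-\rho(s)+\rho(a).$$
For some $g\in Q$ we thus have $R(s,j',g)\subsetneq R(s,j,g)\subseteq Y_a$. Agent $b$ values $R(s,j',g)$ at $2$ and her own bundle at $1$, so she objects to $Y_a$.

Hence each of the at least $n-p$ agents who are not movers objects to the bundle of some mover. One of these at most $p$ bundles has at least $(n-p)/p$ objectors. ∎

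For $p=1$, every complete allocation dominating $\mathbf X$ has a bundle with $n-1$ objectors. So Theorem 3.1(b) must allow some exceptions. Moreover, the worst-case number of violations needed in a dominating complete EFL allocation lies between $n-1$ and $O(n^{3/2})$. This lower bound does not apply to Corollary 3.2, where the starting allocation may be chosen freely.

## A Implications of the Results

**Additive valuations.** For additive valuations, every RMMS allocation is $\frac23$-MMS and gives each agent an EEFX-feasible bundle [AFM+26]. Every EFL allocation is $\frac12$-EFX, gives half of the groupwise maximin share, and gives two thirds of the pairwise maximin share [BBKN18, AG24]. In additive instances, the allocation of Corollary 3.2 therefore has all these properties as well.

**Groups with exact EFX.** The few remaining violations can all be placed between a small number of groups.

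**Corollary A.1.** *In the allocation of Corollary 3.2, the agents can be partitioned into fewer than $7\sqrt n+1$ groups so that EFX holds between any two members of the same group.*

*Proof.* Put each owner of an exceptional bundle in a group of her own. This uses fewer than $4\sqrt n$ groups. Join two of the remaining agents if either EFX-envies the other. By Theorem 3.1(b), any $u\ge1$ of them span fewer than $\frac32\sqrt n\,u$ edges. Every nonempty induced subgraph thus has a vertex of degree less than $3\sqrt n$, so the graph has a proper coloring with $\lceil3\sqrt n\rceil$ colors. Use the color classes as the remaining groups. ∎

**A smaller constant, and lotteries.** Fixed weights give a better constant for the total number of violations. They also remove the logarithm from the individual bound, if that bound is only required in expectation.

**Corollary A.2.** *Every instance with monotone valuations has a complete RMMS and EFL allocation with at most $2\sqrt e\,n^{3/2}$ violations. It also has a lottery over complete RMMS and EFL allocations under which every agent's expected load is at most $2\sqrt{en}$.*

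*Proof.* Fix any probability distribution $w$ on $N$. Run the algorithm from the allocation of Proposition 2.3, with the constant weight rule $w$ and $p=\lceil\sqrt{en}\rceil$. The output $\mathbf Y$ is complete, RMMS and EFL. By Lemmas 5.3 and 6.1,
$$\sum_iw(i)\,d_i(\mathbf Y)=\sum_jw(O_{\mathbf Y}(Y_j))\le\frac{en}{p}+(p-1)\le2\sqrt{en}.$$
Taking $w$ uniform proves the first claim.

For the second, consider the finite zero-sum game in which one player picks a complete RMMS and EFL allocation $\mathbf Y$, the other picks an agent $i$, and the first pays $d_i(\mathbf Y)$. The inequality shows that against every mixed strategy of the second player, the first has a reply costing at most $2\sqrt{en}$. The minimax theorem gives the required lottery. ∎
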